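# A Short Proof of Strong Convergence for Modified Hybrid Steepest-Descent Methods in Uniformly Convex and 2-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the three strong convergence theorems of Ceng and Wen on modified hybrid steepest-descent methods. These methods approximate a zero of an $m$-accretive operator that also solves a general system of variational inequalities, assuming that one exists, in a uniformly convex and 2-uniformly smooth Banach space. The limit is constructed as an asymptotic center of radius zero, and a single one-step estimate then handles the implicit scheme and both explicit schemes. The proof uses no Banach limits, no asymptotic regularity of the iterates, and no earlier convergence theorem for nonexpansive mappings. Under the remaining hypotheses of Ceng and Wen, it also shows that their bounded-variation conditions on the parameters can be deleted.

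## 1. Introduction

Throughout, $X$ is a real uniformly convex and 2-uniformly smooth Banach space. Its normalized duality mapping $J:X\to X^*$ is single-valued and is determined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. The *2-uniformly smooth constant* of $X$ is the constant $\kappa>0$ in the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+2\kappa^2\|y\|^2,\qquad \forall x,y\in X,\tag{1}$$
which characterizes 2-uniform smoothness [1]. A mapping $B$ with values in $X$ is called

(i) *$\delta$-strongly accretive* if $\langle Bx-By,J(x-y)\rangle\ge\delta\|x-y\|^2$;

(ii) *$\zeta$-inverse strongly accretive* if $\langle Bx-By,J(x-y)\rangle\ge\zeta\|Bx-By\|^2$;

(iii) *$\lambda$-strictly pseudocontractive* if $\langle Bx-By,J(x-y)\rangle\le\|x-y\|^2-\lambda\|(I-B)x-(I-B)y\|^2$.

Here $\delta,\lambda\in(0,1)$, $\zeta>0$, and $x,y$ range over the domain of $B$.

A possibly multivalued operator $A$ is *$m$-accretive* if $\langle\xi-\xi',J(x-x')\rangle\ge0$ whenever $\xi\in Ax$ and $\xi'\in Ax'$, and $I+rA$ is onto for every $r>0$. Its resolvents $J_r=(I+rA)^{-1}:X\to D(A)$ all have the fixed point set $A^{-1}(0)$. A retraction $\Pi_C$ of $X$ onto a set $C$ is *sunny* if $\Pi_C(\Pi_Cx+t(x-\Pi_Cx))=\Pi_Cx$ for all $x\in X$ and $t\ge0$.

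Cai and Bu [2] studied the general system of variational inequalities that asks for $x^*,y^*\in C$ with
$$\begin{aligned}\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle&\ge0,\\ \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle&\ge0,\end{aligned}\qquad\forall x\in C.$$
When $\Pi_C$ is sunny and nonexpansive, the first components of its solutions are the fixed points of
$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2).$$
Ceng, Ansari, Schaible, and Yao [3] approximated zeros of $A$ by hybrid viscosity methods. Ceng and Wen [4] joined the two problems by iterating
$$T_r=GJ_r:X\to X.$$

We work under the following standing hypotheses. They include the setting of [4], where $C=\overline{D(A)}$ and $f$ takes values in $C$.

**(H1)** $A$ is $m$-accretive, $C\supset D(A)$ is closed and convex, and $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$.

**(H2)** For $i=1,2$, the mapping $B_i:C\to X$ is $\zeta_i$-inverse strongly accretive and $0<\mu_i<\zeta_i/\kappa^2$.

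**(H3)** $f:X\to X$ is a contraction with coefficient $\rho\in(0,1)$, and $F:X\to X$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$.

**(H4)** $\Delta:=A^{-1}(0)\cap\operatorname{Fix}(G)\ne\emptyset$.

We also fix $\varepsilon>0$. The point to be approximated is the solution $p\in\Delta$ of
$$\langle(I-f)p,J(p-u)\rangle\le0,\qquad\forall u\in\Delta.\tag{2}$$
The principal result of [4] is as follows.

**Theorem CW** (see [4, Theorem 18]). *Assume (H1)–(H4), with $C=\overline{D(A)}$ and $f(X)\subset C$. Let $r_n\ge\varepsilon$, $\beta_n\in(0,1]$, and $\theta_n=\lambda_n\nu_n$ with $\lambda_n,\nu_n\in[0,1]$. Suppose that*

*(i) $\beta_n\to0$ and $\sum\beta_n=\infty$;*

*(ii) $\theta_n/\beta_n\to0$;*

*(iii) $\{\alpha_n\}$ lies in a compact subinterval of $(0,1)$;*

*(iv) $\{\alpha_n\}$, $\{\beta_n\}$, $\{\lambda_n\}$, $\{\nu_n\}$, and $\{r_n\}$ have bounded variation.*

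*Then, for every $x_0\in X$, the iterates*
$$\begin{aligned}y_n&=\alpha_nx_n+(1-\alpha_n)T_{r_n}x_n,\\ x_{n+1}&=\beta_nf(x_n)+(1-\beta_n)(I-\theta_nF)T_{r_n}y_n\end{aligned}\tag{3}$$
*converge strongly to the unique solution of (2).*

Two companion results [4, Theorems 16 and 20] treat an implicit scheme and a second explicit scheme. The proof of Theorem CW uses (iv) to obtain $x_{n+1}-x_n\to0$. It takes the limit point from Xu's viscosity version [5] of Reich's theorem [6] on the curve $z_t=tu+(1-t)Tz_t$. The implicit scheme receives a separate proof by Banach limits.

The shortest alternative route known to us goes through the strongly nonexpansive mappings of Bruck and Reich [7] and their sequential version [8]. A sequence $\{S_n\}$ of nonexpansive mappings is *strongly nonexpansive* if
$$(x_n-y_n)-(S_nx_n-S_ny_n)\to0$$
whenever $\{x_n-y_n\}$ is bounded and $\|x_n-y_n\|-\|S_nx_n-S_ny_n\|\to0$. Extending work of Saejung [9], Aoyama and Toyoda proved the following result, in a wider class of spaces than ours.

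**Theorem AT** (see [10, Theorem 3.1]). *Let $\{S_n\}$ be a strongly nonexpansive sequence of self-mappings of a closed convex set $K\subset X$. Let $T:K\to K$ be nonexpansive with $\emptyset\ne\operatorname{Fix}(T)\subset\bigcap_n\operatorname{Fix}(S_n)$. Suppose that $v_n-S_nv_n\to0$ implies $v_n-Tv_n\to0$ for bounded $\{v_n\}\subset K$. If $\{\beta_n\}\subset(0,1]$ satisfies (i) and $u,x_0\in K$, then the iterates $x_{n+1}=\beta_nu+(1-\beta_n)S_nx_n$ converge strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $K$ onto $\operatorname{Fix}(T)$.*

This theorem needs no condition like (iv). However, it rests on Reich's theorem, on the fixed point property, and on Maingé's lemma [11], and it passes through the residual estimates twice. A further comparison argument of Suzuki's type [12] is needed to admit a contraction; see [10, Section 4.3].

In this paper we prove Theorem CW without (iii) and (iv), together with both companion results, and we use none of those tools. Besides the defining inequality (1), we take for granted only Banach's contraction principle, the reflexivity of uniformly convex spaces, and the fact that a continuous convex coercive function on a reflexive space attains its minimum. Remark 10 identifies the borrowed ideas and the places where the argument is shortened.

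## 2. Preliminaries

We use uniform convexity in the following form: for $R,\eta>0$ there is $\sigma>0$ such that
$$\|a\|,\|b\|\le R,\quad\|a-b\|\ge\eta\quad\Longrightarrow\quad\Big\|\frac{a+b}2\Big\|\le\max\{\|a\|,\|b\|\}-\sigma.\tag{4}$$
This is the usual definition on the unit ball, rescaled by $\max\{\|a\|,\|b\|\}\in[\eta/2,R]$. The next two facts are standard, and we include their proofs for completeness.

**Lemma 1.** *The mapping $J$ is Lipschitz continuous.*

*Proof.* For $x,y,h\in X$, inequality (1) gives
$$2\langle y+h,J(x)\rangle\le\|x\|^2+\|y+h\|^2\le\|x\|^2+\|y\|^2+2\langle h,J(y)\rangle+2\kappa^2\|h\|^2$$
and $\|x\|^2+\|y\|^2\le2\langle y,J(x)\rangle+2\kappa^2\|x-y\|^2$. Hence $\langle h,J(x)-J(y)\rangle\le\kappa^2(\|h\|^2+\|x-y\|^2)$. Taking the supremum over $\|h\|=\|x-y\|$ yields $\|J(x)-J(y)\|\le2\kappa^2\|x-y\|$. ∎

**Lemma 2.** *Under (H3), $I-\theta F$ is nonexpansive for every $\theta\in[0,1]$. In particular, $F$ is Lipschitz continuous.*

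*Proof.* The two conditions on $F$ give $\lambda\|(I-F)x-(I-F)y\|^2\le(1-\delta)\|x-y\|^2$, and $1-\delta<\lambda$. Thus $I-F$ is nonexpansive, and so is $I-\theta F=(1-\theta)I+\theta(I-F)$. ∎

## 3. Main Results

Hypotheses (H1)–(H4) are in force throughout this section, and $c=2(1-\rho)$. We first show that a point which $T_r$ barely brings closer to a given solution is almost fixed.

**Lemma 3.** *Each $T_r$ is nonexpansive and fixes every point of $\Delta$. Let $u\in\Delta$, let $r_n\ge\varepsilon$, and let $\{v_n\}$ be bounded with*
$$\|v_n-u\|-\|T_{r_n}v_n-u\|\to0.\tag{5}$$
*Then $v_n-T_{r_n}v_n\to0$ and $v_n-T_\varepsilon v_n\to0$. Moreover, $\operatorname{Fix}(T_\varepsilon)=\Delta$.*

*Proof.* Let $U$ be one of the five factors of $T_r$. For $x,y$ in its domain, put $a=x-y$ and $b=Ux-Uy$. If $U=I-\mu_iB_i$, then $a-b=\mu_i(B_ix-B_iy)$, and (1) gives
$$\|b\|^2\le\|a\|^2-2\Big(\frac{\zeta_i}{\mu_i}-\kappa^2\Big)\|a-b\|^2.\tag{6}$$
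If $U=\Pi_C$ or $U=J_r$, then
$$\|b\|\le\Big\|\frac{a+b}2\Big\|.\tag{7}$$
For $\Pi_C$, this is nonexpansiveness applied to $(x+Ux)/2$ and $(y+Uy)/2$, whose images are $Ux$ and $Uy$ because $\Pi_C$ is sunny. For $J_r$, accretivity gives $\langle a-b,J(b)\rangle\ge0$, so that $\|b\|^2\le\langle(a+b)/2,J(b)\rangle$.

In every case $\|b\|\le\|a\|$. Hence $T_r$ is nonexpansive, and it clearly fixes the points of $\Delta$. Furthermore, (6) and (H2), or (7) and (4), show that $a-b\to0$ whenever $a$ stays bounded and $\|a\|-\|b\|\to0$. This holds even if $r$ varies, since (7) does not involve $r$.

Now apply the five factors of $T_{r_n}$ successively to both $v_n$ and $u$. The resulting differences
$$d_n^0=v_n-u,\quad d_n^1=J_{r_n}v_n-u,\quad\dots,\quad d_n^5=T_{r_n}v_n-u$$
have nonincreasing norms. By (5), each of the five decrements tends to zero, so $d_n^{j-1}-d_n^j\to0$ for $j=1,\dots,5$. Therefore
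$$v_n-J_{r_n}v_n\to0,\qquad v_n-T_{r_n}v_n\to0.\tag{8}$$

If $r\ge\varepsilon$ and $z=J_rv$, then $(v-z)/r\in Az$, so $z=J_\varepsilon\big(z+\frac{\varepsilon}{r}(v-z)\big)$. It follows that $\|T_rv-T_\varepsilon v\|\le\|v-J_rv\|$, and (8) gives $v_n-T_\varepsilon v_n\to0$.

Finally, if $T_\varepsilon v=v$, apply (8) with $v_n=v$ and $r_n=\varepsilon$. This gives $J_\varepsilon v=v$, and then $Gv=v$. ∎

Next we construct the limit point.

**Lemma 4.** *Problem (2) has a unique solution $p\in\Delta$. Every bounded sequence $\{w_n\}$ with $w_n-T_\varepsilon w_n\to0$ satisfies*
$$\limsup_{n\to\infty}\langle f(p)-p,J(w_n-p)\rangle\le0.\tag{9}$$

*Proof.* Write $T=T_\varepsilon$. For $k\ge1$, let $z_k$ be the fixed point of the contraction $(f+kT)/(k+1)$, so that $f(z_k)-z_k=k(I-T)z_k$. Since $T$ is nonexpansive, $\langle(I-T)w-(I-T)z_k,J(w-z_k)\rangle\ge0$. Hence
$$\langle f(z_k)-z_k,J(w-z_k)\rangle\le k\|w-Tw\|\,\|w-z_k\|,\qquad\forall w\in X.\tag{10}$$
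For $w=u\in\Delta$, this says that $\|z_k-u\|^2\le\langle f(z_k)-u,J(z_k-u)\rangle$, and so
$$(1-\rho)\|z_k-u\|^2\le\langle f(u)-u,J(z_k-u)\rangle,\qquad\forall u\in\Delta.\tag{11}$$
Thus $\{z_k\}$ is bounded, and $z_k-Tz_k=(f(z_k)-z_k)/k\to0$.

Let $p$ minimize over $X$ the continuous convex coercive function
$$\varphi(x)=\limsup_{k\to\infty}\|z_k-x\|.$$
As $z_k-Tz_k\to0$, we have $\varphi(Tp)\le\varphi(p)$. If $Tp\ne p$, then (4) would give $\varphi((p+Tp)/2)<\varphi(p)$. Hence $p\in\operatorname{Fix}(T)=\Delta$.

Put $h=f(p)-p$ and let $0<s<1/c$. By (1), and by (11) with $u=p$,
$$\|z_k-p-sh\|^2\le(1-cs)\|z_k-p\|^2+2\kappa^2s^2\|h\|^2.$$
Consequently,
$$\varphi(p)^2\le\varphi(p+sh)^2\le(1-cs)\varphi(p)^2+2\kappa^2s^2\|h\|^2.\tag{12}$$
So $c\,\varphi(p)^2\le2\kappa^2s\|h\|^2$. Letting $s\to0$ gives $\varphi(p)=0$; that is, $z_k\to p$.

For each fixed $k$, (10) yields $\limsup_n\langle f(z_k)-z_k,J(w_n-z_k)\rangle\le0$. As $k\to\infty$, these pairings tend to $\langle f(p)-p,J(w_n-p)\rangle$ uniformly in $n$, by Lemma 1. This proves (9).

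Taking $w_n=u\in\Delta$ in (9) gives (2). If $q$ is another solution, adding the inequalities for $p$ and $q$ gives $(1-\rho)\|p-q\|^2\le0$. ∎

From now on, $p$ denotes this solution. If $\beta,\theta\in[0,1]$ and $\|w-p\|\le\|x-p\|$, then Lemma 2 gives
$$\|\beta f(x)+(1-\beta)(I-\theta F)w-p\|\le(1-(1-\rho)\beta)\|x-p\|+\beta\|f(p)-p\|+\theta\|Fp\|.\tag{13}$$
This will give boundedness. Convergence comes from the next estimate, in which no relation between $x_n$ and $x_{n+1}$ is assumed.

**Proposition 5.** *Let $\{x_n\}$ be bounded and let $\|v_n-p\|\le\|x_n-p\|$. Let $r_n\ge\varepsilon$, $\beta_n\in(0,1]$, and $\theta_n,\gamma_n\in[0,1]$, with $\beta_n\to0$, $\theta_n/\beta_n\to0$, and $\sup_n\gamma_n<1$. Put*
$$w_n=\gamma_nv_n+(1-\gamma_n)T_{r_n}v_n,\qquad x_n'=\beta_nf(x_n)+(1-\beta_n)(I-\theta_nF)w_n.$$
*Then, for each $\eta>0$ and all sufficiently large $n$,*
$$\|x_n'-p\|^2\le(1-c\beta_n)\|x_n-p\|^2+c\beta_n\eta.\tag{14}$$

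*Proof.* By convexity of the norm,
$$0\le(1-\gamma_n)\big(\|v_n-p\|-\|T_{r_n}v_n-p\|\big)\le\|x_n-p\|-\|w_n-p\|.\tag{15}$$
So $D_n:=\|x_n-p\|^2-\|w_n-p\|^2\ge0$, and $\{w_n\}$ and $\{Fw_n\}$ are bounded. Hence
$$x_n'=w_n+\beta_n\big[(f(x_n)-f(p))+(f(p)-p)-(w_n-p)\big]+o(\beta_n).$$
Writing $E_n=\langle f(p)-p,J(w_n-p)\rangle$, we obtain from (1) that
$$\begin{aligned}\|x_n'-p\|^2&\le\|w_n-p\|^2+2\beta_n\big[\rho\|x_n-p\|^2+E_n-\|w_n-p\|^2\big]+o(\beta_n)\\&=(1-c\beta_n)\|x_n-p\|^2-(1-2\beta_n)D_n+2\beta_nE_n+o(\beta_n).\end{aligned}$$

Suppose that (14) fails for infinitely many $n$, and restrict to those indices. Then
$$c\eta+(1-2\beta_n)\frac{D_n}{\beta_n}\le2E_n+o(1).\tag{16}$$
The right side is bounded, so $D_n\to0$. The last member of (15) is at most $\sqrt{D_n}$, so (5) holds with $u=p$. Lemma 3 gives $w_n-v_n\to0$ and $v_n-T_\varepsilon v_n\to0$, and hence $w_n-T_\varepsilon w_n\to0$. By Lemma 4, $\limsup E_n\le0$, which contradicts (16). ∎

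The three convergence theorems now follow. We begin with the implicit scheme.

**Theorem 6.** *Assume (H1)–(H4). Let $\theta_t\in[0,1]$ for $t\in(0,1)$, with $\theta_t/t\to0$ as $t\to0$. For $t\in(0,1)$ and $r\ge\varepsilon$, the equation*
$$x_{t,r}=tf(x_{t,r})+(1-t)(I-\theta_tF)T_rx_{t,r}$$
*has a unique solution. As $t\to0$, $x_{t,r}$ converges strongly to the unique solution $p$ of (2), uniformly in $r\ge\varepsilon$.*

*Proof.* By Lemmas 2 and 3, the right side defines a contraction of $X$, so $x_{t,r}$ exists and is unique. Take any $t_n\to0$ and $r_n\ge\varepsilon$, and put $x_n=x_{t_n,r_n}$. By (13),
$$(1-\rho)\|x_n-p\|\le\|f(p)-p\|+\frac{\theta_{t_n}}{t_n}\|Fp\|,$$
so $\{x_n\}$ is bounded. Apply Proposition 5 with $v_n=x_n$, $\gamma_n=0$, $\beta_n=t_n$, and $\theta_{t_n}$ in place of $\theta_n$. Since $x_n'=x_n$, inequality (14) reads $\|x_n-p\|^2\le\eta$. Thus $x_n\to p$. The convergence is uniform in $r$ because $\{t_n\}$ and $\{r_n\}$ were arbitrary. ∎

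The next theorem contains Theorem CW.

**Theorem 7.** *Assume (H1)–(H4). Let $r_n\ge\varepsilon$, $\alpha_n,\theta_n\in[0,1]$, and $\beta_n\in(0,1]$, with*
$$\beta_n\to0,\qquad\sum_{n=0}^\infty\beta_n=\infty,\qquad\frac{\theta_n}{\beta_n}\to0.$$
*Then, for every $x_0\in X$, the sequence generated by (3) converges strongly to the unique solution $p$ of (2).*

*Proof.* We have $\|T_{r_n}y_n-p\|\le\|y_n-p\|\le\|x_n-p\|$. By (13) and induction,
$$\|x_n-p\|\le\max\Big\{\|x_0-p\|,\ \frac{\|f(p)-p\|+\|Fp\|\sup_j(\theta_j/\beta_j)}{1-\rho}\Big\}.\tag{17}$$
Apply Proposition 5 with $v_n=y_n$ and $\gamma_n=0$, so that $x_n'=x_{n+1}$. Given $\eta>0$, choose $N$ such that (14) holds and $c\beta_n\le1$ for all $n\ge N$. Then
$$\|x_{n+1}-p\|^2-\eta\le\big(\|x_N-p\|^2-\eta\big)\prod_{j=N}^n(1-c\beta_j),\qquad n\ge N.\tag{18}$$
The product tends to zero because $\sum\beta_j=\infty$. Hence $\limsup\|x_n-p\|^2\le\eta$ for every $\eta>0$. ∎

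**Remark 8.** Theorem 7 allows, for example,
$$\alpha_n=\frac{1+(-1)^n}2,\qquad\beta_n=\frac{2+(-1)^n}{3(n+1)},\qquad\theta_n=\beta_n^2,\qquad r_n=\varepsilon+n.$$
Here condition (iii) of Theorem CW fails, and none of $\{\alpha_n\}$, $\{\beta_n\}$, $\{r_n\}$ has bounded variation.

**Theorem 9.** *In addition to the hypotheses of Theorem 7, let $\sup_n\alpha_n<1$. Then, for every $x_0\in X$, the sequence generated by*
$$y_n=\alpha_nx_n+(1-\alpha_n)T_{r_n}x_n,\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(I-\theta_nF)y_n$$
*converges strongly to the unique solution $p$ of (2).*

*Proof.* Since $\|y_n-p\|\le\|x_n-p\|$, inequality (13) again gives (17). Apply Proposition 5 with $v_n=x_n$ and $\gamma_n=\alpha_n$. Then $w_n=y_n$ and $x_n'=x_{n+1}$, so (18) holds and $x_n\to p$. ∎

**Remark 10.** The results and proofs above relate to earlier work as follows.

(i) Theorems 6, 7, and 9 contain Theorems 16, 18, and 20 of [4], respectively. In view of Theorem AT, the removal of the bounded-variation conditions is to be expected. Our contribution is the short direct proof.

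(ii) Lemma 3 is the strong nonexpansiveness argument of Bruck and Reich [7], in the sequential form of [8], written out for $GJ_r$. It replaces the long residual computation that appears twice in [4].

(iii) The conclusion of Lemma 4 is known [5, 6], and the passage from the approximating curve to (9) follows an idea of Shioji and Takahashi [13]. The function $\varphi$ comes from Edelstein's asymptotic centers [14]. Morales [15] used it, together with a perturbation of the minimizer toward the anchor, to prove Reich's theorem. Kohlenbach and Sipoş [16, Section 3] present that proof and exploit uniform convexity in it. Morales's argument extracts a convergent subsequence and then shows that all cluster points coincide. Here (11) is inserted *before* the upper limit is taken. The resulting inequality (12) forces the asymptotic radius to vanish, so both of those steps disappear.

(iv) Examining the indices at which the distance to $p$ fails to decrease is an idea of Maingé [11], used also in [10]. Dividing a residual by the step size, as in (16), is likewise familiar from Halpern-type methods in Hilbert spaces. Proposition 5 examines the indices at which the desired recursion (14) itself fails. It therefore needs no auxiliary index sequence and no second pass through the estimates. It also absorbs $f$ and $F$ directly, and it covers the implicit scheme by taking $x_n'=x_n$.
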